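# A Short Proof of the Bayesian Regret Bound for Posterior Sampling in Episodic POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior sampling has Bayesian regret of order $\sqrt K$ over $K$ episodes of a finite POMDP. Tang, Ye, Jain, Nayyar and Nuzzo proved this, with a polynomial prefactor when the POMDP is undercomplete and $\alpha$-weakly revealing. We give a short, self-contained proof. It rests on one observation: a suitable Bellman residual has an expectation that is an inner product of dimension $S^2OA$, even when the policy uses the entire history. The Cauchy–Schwarz inequality and a count of hidden transitions then finish the argument. No discretization, confidence set, concentration inequality or elliptical potential is needed. The resulting bounds have explicit constants. They improve the original ones by a factor $\sqrt O/\alpha$ in the weakly revealing case and by $\sqrt H$ in general.

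## 1 Introduction

An agent that controls an unknown system has to explore it while collecting reward. Posterior sampling does so by drawing a model from the current posterior and acting optimally for the draw. For linear bandits this rule has a very short analysis (Russo and Van Roy, 2016). The regret of a round is controlled by the information gained in that round, and the total information is bounded.

Partial observation seems to rule out so short an argument. The agent cannot count visits to states, and a policy can react to exponentially many histories. Tang et al. (2023) nevertheless proved regret bounds for posterior sampling in episodic partially observable Markov decision processes (POMDPs), where they call the algorithm PS4POMDPs. Their main theorem concerns undercomplete $\alpha$-weakly revealing POMDPs with $S$ states, $A$ actions, $O$ observations and horizon $H$. For every prior, it bounds the Bayesian regret by

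$$\tilde{\mathcal O}\Big(\alpha^{-2}H^{2.5}S^2A^{0.5}O^{1.5}\sqrt{(1+SA/O)K}\Big).\tag{1}$$

In this paper, we show that the linear bandit argument does prove (1), for the same algorithm and under the same assumption.

The *main contributions* are these. (i) We write the difference between the values of a policy in two weakly revealing models as a sum of $H+1$ inner products of dimension $S^2OA$ (Lemma 5.1). This is the new step, and its proof is one conditional expectation. (ii) We bound the cumulative estimation error, for any prior, by counting the possible values of a sufficient statistic (Lemma 5.2). (iii) We deduce both regret upper bounds of Tang et al. in stronger form, along with their extensions to approximate planners, restricted policy sets and multiple agents.

## 2 Related Literature on POMDPs

The weakly revealing condition is due to Jin et al. (2020). Liu et al. (2022) obtained $\sqrt K$ regret under it for an optimistic maximum likelihood algorithm, using observable operators and an $\ell_1$ eluder argument. Tang et al. (2023) adapted that route to posterior sampling and replaced the eluder argument by an index change lemma.

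A sharper route was developed by Chen, Bai and Mei (2022) and applied to regret by Chen et al. (2023). It establishes stability of the operator representation, bounds squared operator errors by Hellinger distances, and applies a generalized eluder or decoupling inequality. Estimation is handled through covers of the model class. These results are frequentist and concern other algorithms. We compare the rates in Remark 4.3.

Our proof borrows from three other lines of work.

First, value functions can be expressed through observations by means of a left inverse of the observation matrix. This idea underlies the finite-memory Bellman operator of Cai, Yang and Wang (2022) and the value link functions of Uehara et al. (2022). In particular, the residual in Appendix B.1, and its mean-zero property, are essentially those of Cai, Yang and Wang. Both papers prove sample complexity bounds. The first collects data with forced actions, and the second works with finite-memory policies. What we add is a low-dimensional factorization of the expected residual under the very policy that is played.

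Second, low-rank Bellman errors are a standard route to exploration guarantees (Jiang et al., 2017; Sun et al., 2019; Du et al., 2021). Decoupling followed by an information bound is the method of Russo and Van Roy (2016); see also Foster et al. (2021). Lemma 5.3 is the inequality behind the linear bandit bound of Russo and Van Roy, in essentially the form given by Zhang (2022, Lemma 2).

Third, Lemma 5.2 is an application of the method of types (Cover and Thomas, 2006). Adjoining the hidden states to the data is familiar from universal coding of hidden Markov models; see, for example, Han, Jiang and Wu (2024).

## 3 Preliminaries

**Notations.** We write $\mathbf e_i$ for a standard basis column vector and $\|P-Q\|_{\rm TV}=\frac12\|P-Q\|_1$. Logarithms are natural, and $I$ denotes mutual information. We use the following textbook facts (Cover and Thomas, 2006):

- Pinsker's inequality, $\|P-Q\|_{\rm TV}^2\le\frac12\mathrm{KL}(P\|Q)$.
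- The chain rule, $I(X;Y,Z)=I(X;Z)+I(X;Y\mid Z)$, where $I(X;Y\mid Z)=\mathbb E\,\mathrm{KL}(P_{Y|X,Z}\|P_{Y|Z})\ge0$.
- The bound $I(X;N)\le\log n$ when $N$ takes at most $n$ values.

**The Environment Model.** A model $\theta$ consists of an initial distribution $b_1^\theta$, transition kernels $(T_h^\theta)_{h=1}^{H-1}$ and observation kernels $(Z_h^\theta)_{h=1}^H$. We view $Z_h^\theta$ as an $O\times S$ matrix. In total, a model has

$$d:=S+(H-1)S^2A+HSO\le HS(SA+O)$$

entries. Let $\tau_h=(o_{1:h},a_{1:h})$ be the history through step $h$, and let $\tau=\tau_H$. Let $\Pi$ be the finite set of deterministic history-dependent policies. Under $\theta$ and $\pi\in\Pi$, an episode evolves by

$$s_1\sim b_1^\theta,\qquad o_h\sim Z_h^\theta(\cdot|s_h),\qquad a_h\sim\pi_h(\cdot|\tau_{h-1},o_h),\qquad s_{h+1}\sim T_h^\theta(\cdot|s_h,a_h).$$

We write $\mathbb E_\theta^\pi$ for expectation over this process and $\mathbb P_\theta^\pi$ for the law of $\tau$. The total reward is $R(\tau)=\sum_{h=1}^H r_h(o_h,a_h)$, where the functions $r_h$ are known and take values in $[0,1]$. Set $V_\theta^\pi=\mathbb E_\theta^\pi[R]$ and $V_\theta^*=\max_{\pi\in\Pi}V_\theta^\pi$.

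**Learning Agent's Prior Knowledge.** The true model $\theta^*$ is drawn from a known, arbitrary prior $\nu^1$ on a Borel set $\Theta$. The entries of a model are Borel functions of $\theta\in\Theta$.

**The Algorithm.** Let $\mathcal D_k=(\pi^j,\tau^j)_{j<k}$ be the data available before episode $k$, and let $\nu^k$ be the law of $\theta^*$ given $\mathcal D_k$. In episode $k$, PS4POMDPs proceeds as follows.

1. Draw $\tilde\theta^k\sim\nu^k$ using fresh randomness.
2. Choose $\pi^k\in\arg\max_{\pi\in\Pi}V^\pi_{\tilde\theta^k}$, breaking ties by any measurable rule.
3. Run $\pi^k$ and record the trajectory $\tau^k$.

Thus $(\tilde\theta^k,\pi^k)$ is independent of $\theta^*$ given $\mathcal D_k$.

**Objectives.** The Bayesian regret is $\mathrm{BReg}(K)=\sum_{k=1}^K\mathbb E[V^*_{\theta^*}-V^{\pi^k}_{\theta^*}]$. The models $\tilde\theta^k$ and $\theta^*$ have the same law, and $\pi^k$ is optimal for $\tilde\theta^k$. This gives the standard identity (Osband, Russo and Van Roy, 2013)

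$$\mathrm{BReg}(K)=\Gamma_K,\qquad\text{where }\ \Gamma_K:=\sum_{k=1}^K\mathbb E\big[V^{\pi^k}_{\tilde\theta^k}-V^{\pi^k}_{\theta^*}\big].\tag{2}$$

**Assumptions on the Environment.** The polynomial bound uses the following condition.

**Assumption 3.1** (Jin et al., 2020). We have $O\ge S$, and there is $\alpha>0$ such that $\sigma_{\min}(Z_h^\theta)\ge\alpha$ for all $\theta\in\Theta$ and $1\le h\le H$.

The columns of $Z_h^\theta$ are probability vectors, so necessarily $\alpha\le1$.

## 4 Main Results

We begin with the bound that needs no assumption on the observations.

**Theorem 4.1.** *For every prior and every $K\ge1$, PS4POMDPs satisfies*

$$\mathrm{BReg}(K)\le H^{1.5}\sqrt{2(S^2A+SO)(OA)^HK\log(K+1)}.$$

The proof is in Appendix B.4. The corresponding bound of Tang et al. has $H^2$ in place of $H^{1.5}$. They also prove a lower bound that is exponential in $H$, which we do not revisit.

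The next result contains their main theorem.

**Theorem 4.2.** *Under Assumption 3.1, for every prior and every $K\ge1$, PS4POMDPs satisfies*

$$\mathrm{BReg}(K)\le12\,\alpha^{-1}H^{2.5}S^2A^{0.5}O\sqrt{(1+SA/O)K\log(K+1)}.$$

The proof is in Appendix B.5.

*Remark 4.3.* Since $\alpha\le1$, Theorem 4.2 implies (1) with a factor $\sqrt O/\alpha$ to spare. It is not the best rate known for any algorithm. When $O\ge SA$ and powers of $H$ are ignored, the bound of Chen et al. (2023) for their algorithms is smaller by a further factor $\sqrt S$ under Assumption 3.1.

Finally, the planner may be approximate or restricted.

**Corollary 4.4.** *Let $\Pi'\subseteq\Pi$ be nonempty, and measure regret against the best policy in $\Pi'$. Suppose that $\pi^k$ is $\epsilon_k$-optimal in $\Pi'$ for $\tilde\theta^k$. Then Theorems 4.1 and 4.2 hold with $\sum_{k=1}^K\epsilon_k$ added to the right-hand side.*

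*Proof.* The reasoning behind (2) now gives $\mathrm{BReg}(K)\le\Gamma_K+\sum_k\epsilon_k$. Our bounds on $\Gamma_K$ do not use optimality of $\pi^k$. ∎

Taking $\Pi'$ to be the set of decentralized joint policies covers the multi-agent setting of Tang et al., in which the agents pool their data between episodes and share one posterior sample.

## 5 Proof Outline

The proof uses three lemmas, all proved in full in the appendices.

Call the model class **$(m,D,C)$-bilinear** if there are bounded measurable maps $w_h(\theta,\eta)\in\mathbb R^D$ and $x_h(\theta,\xi,\pi)\in\mathbb R^D$, for $0\le h<m$, such that for all $\theta,\eta,\xi\in\Theta$ and $\pi\in\Pi$,

$$V_\xi^\pi-V_\theta^\pi=\sum_{h=0}^{m-1}\langle w_h(\theta,\xi),x_h(\theta,\xi,\pi)\rangle,\tag{3}$$

$$|\langle w_h(\theta,\eta),x_h(\theta,\xi,\pi)\rangle|\le C\,\|\mathbb P_\eta^\pi-\mathbb P_\theta^\pi\|_{\rm TV}\quad\text{for each }h.\tag{4}$$

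In the application, $\theta$ is the true model, $\xi$ is the sampled model, and $\eta$ is a second sample that exists only in the analysis.

**Lemma 5.1** (Bilinear Structure). *Under Assumption 3.1, the model class is $(H+1,\ S^2OA,\ 4H\sqrt S/\alpha)$-bilinear.*

Let $\eta^k\sim\nu^k$ be the second sample, drawn independently of $(\theta^*,\tilde\theta^k,\pi^k)$ given $\mathcal D_k$. Its error on the policy actually played is

$$\delta_k:=\mathbb E\,\big\|\mathbb P^{\pi^k}_{\eta^k}-\mathbb P^{\pi^k}_{\theta^*}\big\|_{\rm TV}^2.$$

**Lemma 5.2** (Estimation Error). *For every prior, $\sum_{k=1}^K\delta_k\le2d\log(K+1)$.*

The regret involves $\tilde\theta^k$, which is correlated with $\pi^k$. The third lemma lets us exchange it for $\eta^k$.

**Lemma 5.3** (Decoupling). *Let $w,x,w'$ be bounded random vectors in $\mathbb R^D$. If $w'$ has the law of $w$ and is independent of $x$, then*

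$$\mathbb E\langle w,x\rangle\le\sqrt{D\,\mathbb E\big[\langle w',x\rangle^2\big]}.$$

Lemmas 5.2 and 5.3 yield the following bound, from which both theorems follow by substitution.

**Proposition 5.4.** *If the model class is $(m,D,C)$-bilinear, then $\Gamma_K\le mC\sqrt{2DdK\log(K+1)}$.*

We end this section by explaining where the saving comes from. The operator-based proofs bound the regret by a distance between trajectory laws. They must then control products of observable operators, and handle sums of absolute values over exponentially many histories. We keep the signed value difference instead. The future then enters through a value vector, whose entries automatically lie in $[0,H]$. The sum over histories stays linear and is absorbed into the single vector $x_h$. For this reason the ordinary linear decoupling inequality suffices.

## 6 Conclusions

Posterior sampling in a weakly revealing POMDP can be analyzed like $H+1$ linear bandits of dimension $S^2OA$ that share an information budget of $d\log(K+1)$. The revealing assumption serves only to supply a bounded left inverse of each observation matrix. It would be interesting to know whether an equally short argument removes the factor $\sqrt S$ noted in Remark 4.3.

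## Appendix A. Proof of Lemma 5.3

Work in an orthonormal basis in which $\mathbb E[ww^\top]$ is diagonal. Since $w'$ has the law of $w$ and is independent of $x$,

$$\mathbb E\big[\langle w',x\rangle^2\big]=\sum_{i,j}\mathbb E[w_iw_j]\,\mathbb E[x_ix_j]=\sum_i\mathbb E[w_i^2]\,\mathbb E[x_i^2].$$

Applying the Cauchy–Schwarz inequality twice gives

$$\mathbb E\langle w,x\rangle\le\sum_i\sqrt{\mathbb E[w_i^2]\,\mathbb E[x_i^2]}\le\sqrt{D\,\mathbb E\big[\langle w',x\rangle^2\big]}.\qquad∎$$

## Appendix B. Proof of Regret Upper Bounds

### B.1 Proof of Lemma 5.1

To avoid boundary cases, add steps $0$ and $H+1$, each with one state, one observation, one action and no reward. The transition out of step $0$ is $b_1^\theta$, and $Z_0^\theta=Z_{H+1}^\theta=1$. The histories $\tau_{-1}$ and $\tau_0$ are empty.

Let $L_h^\theta=((Z_h^\theta)^\top Z_h^\theta)^{-1}(Z_h^\theta)^\top$, whose spectral norm is at most $1/\alpha$. At the two added steps this holds because $\alpha\le1$. Therefore

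$$L_h^\theta Z_h^\theta=\mathbf I,\qquad\|L_h^\theta\mathbf e_o\|_1\le\sqrt S/\alpha.\tag{5}$$

For $0\le h\le H$, let $G_h^\theta(o,a)$ be the matrix with $(s',s)$ entry $T_h^\theta(s'|s,a)\,Z_h^\theta(o|s)$.

**Step 1: Define a residual.** Fix $\xi$ and $\pi$. We define row vectors $v_h=v_h(\tau_{h-1})$, indexed by the states at step $h$, by backward recursion from $v_{H+1}=R(\tau)$. For any family $M=(M(o,a))_{o,a}$ of matrices of the same shape as $G_h^\xi(o,a)$, put

$$U_h[M]:=\sum_{o,a}\pi_h(a|\tau_{h-1},o)\,v_{h+1}(\tau_{h-1},o,a)\,M(o,a),\qquad v_h:=U_h[G_h^\xi].$$

The row vector $U_h[M]$ is a function of $\tau_{h-1}$ and is linear in $M$. The recursion for $v_h$ is ordinary policy evaluation of the total reward in model $\xi$, so $v_0=V_\xi^\pi$.

For any model $\eta$, each entry of $U_h[G_h^\eta]$ is a convex combination of entries of the vectors $v_{h+1}(\tau_{h-1},o,a)$. By induction, all entries of $v_h$ and $U_h[G_h^\eta]$ lie in $[0,H]$.

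For $0\le h\le H$, define

$$F_h^\eta:=U_h[G_h^\eta]\,L_h^\eta\mathbf e_{o_h}-v_{h+1}\,L_{h+1}^\eta\mathbf e_{o_{h+1}}.$$

This is a function of the observed trajectory $\tau$ alone. By (5), $|F_h^\eta|\le2H\sqrt S/\alpha$.

**Step 2: Compute its mean.** Run $\pi$ in a model $\theta$, and condition on $(\tau_{h-1},s_h)$. Then:

- The vector $\mathbf e_{o_h}$ has mean $Z_h^\theta\mathbf e_{s_h}$.
- The event $(o_h,a_h,s_{h+1})=(o,a,s')$ has probability $\pi_h(a|\tau_{h-1},o)\,[G_h^\theta(o,a)]_{s',s_h}$.
- Given that event as well, $\mathbf e_{o_{h+1}}$ has mean $Z_{h+1}^\theta\mathbf e_{s'}$.

Hence $\mathbb E_\theta^\pi[F_h^\eta\mid\tau_{h-1},s_h]=U_h[w_h(\theta,\eta)]\,\mathbf e_{s_h}$, where

$$w_h(\theta,\eta)(o,a):=G_h^\eta(o,a)\,L_h^\eta Z_h^\theta-L_{h+1}^\eta Z_{h+1}^\theta\,G_h^\theta(o,a).$$

The family $w_h(\theta,\eta)$ involves neither $\xi$ nor $\pi$. We regard it as a vector in $\mathbb R^{S^2OA}$, padded with zeros when $h\in\{0,H\}$.

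The map $M\mapsto\mathbb E_\theta^\pi\big[U_h[M]\,\mathbf e_{s_h}\big]$ is linear and does not involve $\eta$. Let $x_h(\theta,\xi,\pi)$ be its coefficient vector, padded in the same way. Both $w_h$ and $x_h$ are bounded continuous functions of the model entries, and

$$\mathbb E_\theta^\pi[F_h^\eta]=\langle w_h(\theta,\eta),x_h(\theta,\xi,\pi)\rangle.\tag{6}$$

**Step 3: Specialize twice.** First take $\eta=\xi$. Since $U_h[G_h^\xi]=v_h$, the residuals telescope:

$$\sum_{h=0}^HF_h^\xi=v_0-v_{H+1}=V_\xi^\pi-R(\tau).$$

Applying $\mathbb E_\theta^\pi$ and using (6) gives (3).

Next take $\theta=\eta$. By (5), $w_h(\eta,\eta)=0$, so (6) gives $\mathbb E_\eta^\pi[F_h^\eta]=0$. Consequently, for every $\theta$,

$$\big|\mathbb E_\theta^\pi[F_h^\eta]\big|=\big|\mathbb E_\theta^\pi[F_h^\eta]-\mathbb E_\eta^\pi[F_h^\eta]\big|\le\frac{4H\sqrt S}{\alpha}\,\|\mathbb P_\eta^\pi-\mathbb P_\theta^\pi\|_{\rm TV}.$$

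By (6), this is (4). ∎

### B.2 Proof of Lemma 5.2

Given $(\mathcal D_k,\pi^k)$, both $\theta^*$ and $\eta^k$ have law $\nu^k$, and $\tau^k$ has law $Q_k=\int\mathbb P_\theta^{\pi^k}\,\mathrm d\nu^k(\theta)$. The triangle inequality through $Q_k$ and Pinsker's inequality give

$$\delta_k\le4\,\mathbb E\,\|\mathbb P_{\theta^*}^{\pi^k}-Q_k\|_{\rm TV}^2\le2\,\mathbb E\,\mathrm{KL}(\mathbb P_{\theta^*}^{\pi^k}\|Q_k)=2I(\theta^*;\tau^k\mid\mathcal D_k,\pi^k).$$

By the chain rule, $\sum_{k=1}^K\delta_k\le2I(\theta^*;\mathcal D_{K+1})$.

Let $Y$ consist of $\mathcal D_{K+1}$ together with the hidden states of all $K$ episodes. List the entries of a model as $p_1(\theta),\dots,p_d(\theta)$. Let $N_i\in\{0,\dots,K\}$ be the number of episodes that use entry $i$. For instance, an episode uses $T_h(s'|s,a)$ when $(s_h,a_h,s_{h+1})=(s,a,s')$. With the convention $0^0=1$,

$$\mathbb P(Y=y\mid\theta^*=\theta)=c(y)\prod_{i=1}^dp_i(\theta)^{N_i(y)}.$$

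Here $c(y)$ collects the conditional probabilities of the agent's choices of policies and actions, and it does not depend on $\theta$. By Bayes' rule, the law of $\theta^*$ given $Y$ depends only on $N=(N_1,\dots,N_d)$, which is a function of $Y$. Since $N$ takes at most $(K+1)^d$ values,

$$I(\theta^*;\mathcal D_{K+1})\le I(\theta^*;Y)=I(\theta^*;N)\le d\log(K+1).\qquad∎$$

### B.3 Proof of Proposition 5.4

Fix $k$ and $h$, and set

$$w=w_h(\theta^*,\tilde\theta^k),\qquad x=x_h(\theta^*,\tilde\theta^k,\pi^k),\qquad w'=w_h(\theta^*,\eta^k).$$

Given $(\mathcal D_k,\theta^*)$, the vector $w'$ has the law of $w$ and is independent of $x$. Apply Lemma 5.3 conditionally, and then use Jensen's inequality and (4):

$$\mathbb E\langle w,x\rangle\le\sqrt{D\,\mathbb E\big[\langle w',x\rangle^2\big]}\le C\sqrt{D\delta_k}.$$

Now sum over $h$ and $k$. By (3), the Cauchy–Schwarz inequality and Lemma 5.2,

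$$\Gamma_K\le mC\sum_{k=1}^K\sqrt{D\delta_k}\le mC\sqrt{2DdK\log(K+1)}.\qquad∎$$

### B.4 Proof of Theorem 4.1

The probability of a trajectory factors as $\mathbb P_\theta^\pi(\tau)=\pi(\tau)\,q_\theta(\tau)$. Here $\pi(\tau)=\prod_h\pi_h(a_h|\tau_{h-1},o_h)$, and $q_\theta(\tau)$ is the probability of $o_{1:H}$ when the actions are fixed to $a_{1:H}$. Define vectors indexed by the $(OA)^H$ trajectories:

$$w_0(\theta,\eta)=q_\eta-q_\theta,\qquad x_0(\theta,\xi,\pi)=\big(\pi(\tau)R(\tau)\big)_\tau.$$

Their inner product is $V_\eta^\pi-V_\theta^\pi$. Since $0\le R\le H$, its absolute value is at most $H\|\mathbb P_\eta^\pi-\mathbb P_\theta^\pi\|_{\rm TV}$. Every model class is therefore $(1,(OA)^H,H)$-bilinear. The theorem follows from (2), Proposition 5.4 and $d\le H(S^2A+SO)$. ∎

### B.5 Proof of Theorem 4.2

By (2), Lemma 5.1, Proposition 5.4 and $d\le HS(SA+O)$,

$$\mathrm{BReg}(K)\le(H+1)\,\frac{4H\sqrt S}{\alpha}\sqrt{2\,S^2OA\cdot HS(SA+O)\,K\log(K+1)}.$$

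Since $H+1\le2H$, the right-hand side is at most

$$8\sqrt2\;\alpha^{-1}H^{2.5}S^2A^{0.5}O\sqrt{(1+SA/O)K\log(K+1)},$$

and $8\sqrt2<12$. ∎
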